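# Asymptotically Sharp Lipschitz Bounds for Truncated Coordinate Descent in Lifted Regression/Reconstruction Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifted regression/reconstruction network (LRRN) with equally weighted energy terms is 1-Lipschitz for every choice of weights, provided that its energy is minimized exactly. In this work we determine how much of this guarantee survives when the activations are computed by $T$ passes of cyclic coordinate descent started at zero. For one ReLU layer with $n$ units, the worst-case Lipschitz constant over all weights and biases is at most 2 for $T=1$, and it is $\Theta(n^{(T-1)/2})$ for each fixed $T\ge2$. If $n$ and $T/\ln n$ both tend to infinity, it equals $\big((1+o(1))\,n/(2\ln n)\big)^{T/2}$. The upper bound extends to all separable convex penalties on the activations and, with a factor $\sqrt L$, to $L$ layers. The lower bound comes from explicit networks, on which margin-based robustness certificates can fail by a comparable factor.

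## 1 Introduction

A Lipschitz bound turns the margin of a classifier into a radius within which its prediction cannot change. Høier and Zach [1] obtain such a bound without restricting the weights. Each layer of their LRRN predicts the next layer and reconstructs the previous one, and the minimizer of the resulting energy is non-expansive in the input. This minimizer has to be computed iteratively. They use coordinate descent on the individual activations, and their supervised experiments stop after 20 passes. Their theorem, however, concerns the exact minimizer. We ask how far it can be extended to the map that is actually evaluated.

We show that a weight-independent bound still exists, and we determine its size. Let $\Lambda(n,T)$ be the supremum of the Lipschitz constants after $T$ passes started at zero, taken over all one-layer ReLU LRRNs with $n$ units, equally weighted terms and any input dimension. For $T\ge2$ put

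$$\Phi(n,T):=\max_{a\in\{1,\dots,T-1\}}\Big(e+\frac{e\,n\,(T-a)}{2a}\Big)^{a}.\tag{1}$$

We prove that there are absolute constants $c,C,n_0>0$ such that

$$c\,T^{-3}e^{-CT\sqrt{\ln n/n}}\;\Phi(n,T)\;\le\;\Lambda(n,T)^2\;\le\;4T\,\Phi(n,T)\qquad(n\ge n_0,\ T\ge2).\tag{2}$$

Thus one pass is 2-Lipschitz and the limit is 1-Lipschitz, but two passes can already lose a factor of order $\sqrt n$. For large $n$ the long-run loss per pass is $(1+o(1))\sqrt{n/(2\ln n)}$. These are worst-case statements. The extremal networks depend on $T$, their biases may be large, and we make no claim about the trained models of [1].

## 2 Related Work

**Lifted and implicit networks.** Lifted networks treat activations as optimization variables [2, 3, 4]. Monotone equilibrium networks [5] and their Lipschitz-bounded versions [6] define activations by a fixed point. As in [1], the Lipschitz guarantee of [6] refers to the exact solution.

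**Sensitivity of unrolled algorithms.** Chouzenoux et al. [7] bound the Lipschitz constant of unfolded forward-backward iterations in terms of the spectrum of the operators involved. Scieur et al. [8] analyse a burn-in phase of unrolled Jacobians for gradient methods on quadratics. Two further works are closest to ours. Bertrand et al. [9] prove that the Jacobians of proximal coordinate descent converge at a non-degenerate solution. Bolte et al. [10] prove convergence of propagated derivatives under a contraction assumption, and they show that periodic switching between Jacobians can make these derivatives diverge for the heavy-ball method. Our construction also uses periodic switching. These works give no bound for coordinate descent that is uniform over problem instances, and we know of no earlier version of either inequality in Eq. 2.

**Products of projections.** Coordinate descent for penalized least squares acts on the residual as Dykstra's algorithm (see [11] and the references there), and we adopt this viewpoint. It is classical that projections onto slowly turning lines rotate a vector with little loss of length. This device appears, for example, in [12], and related planar examples for Gauss–Seidel methods appear in [13]. We combine it with clamped steps to obtain amplification.

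## 3 Truncated Inference in LRRNs

We consider the energy of [1] with all reconstruction prefactors equal to one,

$$E(z;x)=\frac12\sum_{k=0}^{L-1}\Big(\|z_{k+1}-W_kz_k-b_k\|^2+\|W_k^Tz_{k+1}-z_k-c_k\|^2\Big),\qquad z_0=x.\tag{3}$$

The layers $z_1,\dots,z_L$ contain $n$ scalar units in total. Unit $i$ carries an additional proper l.s.c. convex penalty $G_i$. Indicators of intervals give the linear, ReLU and hard-sigmoid units of [1]; for ReLU units the interval is $[0,\infty)$.

A *step* minimizes the penalized energy exactly over one unit. A *pass* visits every unit once, always in the same order. We write $z^{(T)}(x)$ for the result of $T$ passes from a starting point that does not depend on $x$. All vector norms are Euclidean.

### 3.1 Motivation: Lipschitz continuity of truncated linear 1-layer LRRNs

For $L=1$, expanding the squares gives, up to terms independent of $z$,

$$E(z;x)=\tfrac12\|W^Tz-2x\|^2+\tfrac12\|z\|^2-\langle b+Wc,z\rangle.\tag{4}$$

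This is $\frac12\|Az-y\|^2$ plus a linear term, where $Az=(W^Tz,z)$ and $y=(2x,0)$.

Run the algorithm on two inputs with difference $u$. Let $v$ be the difference of the iterates, and let $r=(2u,0)-Av$ be the difference of the residuals. Without penalties, a step on unit $i$ subtracts from $r$ its orthogonal projection onto the column $A_i$. Hence $\|v\|\le\|r\|\le2\|u\|$ at all times.

A ReLU unit has a second mode of operation. If it is clamped to zero in both runs, then $v_i$ becomes zero, and everything that the unit had removed from $r$ is returned. We now bound the effect of these returns.

### 3.2 Lipschitz continuity of coordinate descent

**Lemma 1.** *Let $A$ have $n$ non-zero columns, and let $G_1,\dots,G_n$ be proper l.s.c. convex functions on $\mathbb R$. Apply $T$ passes to $\frac12\|Az-y\|^2+\sum_iG_i(z_i)$ from a fixed starting point. Then $y\mapsto y-Az^{(T)}(y)$ is 1-Lipschitz for $T=1$ and $\sqrt{T\Phi(n,T)}$-Lipschitz for $T\ge2$.*

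*Proof.* Compare two runs, with differences $v$ of the iterates and $r$ of the residuals. Initially $v=0$. A scalar proximal map is non-decreasing and 1-Lipschitz. Hence step $j$, acting on unit $i$, has the form

$$v_i\leftarrow\lambda_j\big(v_i+\langle A_i,r\rangle/\|A_i\|^2\big),\qquad\lambda_j\in[0,1].\tag{5}$$

The final $r$ is affine in each $\lambda_j$ separately, so it suffices to bound its norm when all $\lambda_j\in\{0,1\}$. We call a step *free* if $\lambda_j=1$ and *clamped* if $\lambda_j=0$.

Let $r_j$ be the value of $r$ after step $j$. At a free step, $d_j:=r_{j-1}-r_j$ satisfies $\|r_j\|^2+\|d_j\|^2=\|r_{j-1}\|^2$. Call a free step *pending* until its unit is next clamped. At a clamped step $j$, the pending steps of the current unit are $j-n,\dots,j-\ell n$ for some $\ell\ge0$, and

$$r_j=r_{j-1}+\sum_{t=1}^{\ell}d_{j-tn}.$$

Define polynomials in $\xi$ by $w_0=1$ and

$$w_j=w_{j-1}\quad\text{(free)},\qquad w_j=w_{j-1}+\sum_{t=1}^{\ell}\xi^t\,w_{j-tn}\quad\text{(clamped)}.$$

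Their coefficients are non-negative and their constant terms equal 1. By induction, $n\deg w_j<j$ for $j\ge1$. Consider the quantity

$$\frac{\|r_j\|^2}{w_j(1)}+\sum_{l\text{ pending}}\frac{\|d_l\|^2}{w_l(1)}.$$

A free step leaves it unchanged. A clamped step does not increase it, by the Cauchy–Schwarz inequality $\|\sum_l x_l\|^2/\sum_l\alpha_l\le\sum_l\|x_l\|^2/\alpha_l$ for $\alpha_l>0$. Therefore

$$\|r_{nT}\|^2\le w_{nT}(1)\,\|r_0\|^2,\qquad \deg w_{nT}\le T-1.\tag{6}$$

This settles the case $T=1$.

It remains to bound the coefficients of $w_{nT}$. Fix $\tau\in(0,1)$, and put $s=\sqrt{1-\tau}$ and $\psi_j=s^jw_j(\tau s^{-n})$. Then $\psi_j=s\psi_{j-1}$ at a free step, and $\psi_j=s\psi_{j-1}+\sum_{t=1}^\ell\tau^t\psi_{j-tn}$ at a clamped step. If we give each unit a register $\omega_i$, initially zero, this recursion becomes

$$(\psi,\omega_i)\leftarrow(s\psi,\ s\psi+\tau\omega_i)\quad\text{(free)},\qquad(\psi,\omega_i)\leftarrow(s\psi+\tau\omega_i,\ 0)\quad\text{(clamped)}.$$

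Since $s^2+\tau=1$, Cauchy–Schwarz gives

$$(s\psi+\tau\omega_i)^2\le\psi^2+\tau\omega_i^2,\qquad\text{hence}\qquad s^2\psi^2+\tau(s\psi+\tau\omega_i)^2\le\psi^2+\tau^2\omega_i^2.$$

Thus neither kind of step increases $\psi^2+\tau\sum_i\omega_i^2$, and $\psi_{nT}\le1$.

For $1\le a\le T-1$ put $N=n(T-a)/2$. The inequality $\psi_{nT}\le1$ shows that the coefficient of $\xi^a$ in $w_{nT}$ is at most $\tau^{-a}(1-\tau)^{-N}$. With $\tau=a/(N+a)$ this bound is

$$(1+N/a)^a(1+a/N)^N\le(e+eN/a)^a\le\Phi(n,T).$$

Hence $w_{nT}(1)\le T\Phi(n,T)$, and Eq. 6 completes the proof. ∎

**Remark 1.** Lemma 1 involves no condition number. It also applies to the Lasso and to non-negative least squares, for any design matrix without zero columns.

### 3.3 General LRRNs

Apply Eq. 4 to the first layer of Eq. 3. Up to terms independent of $z$ and a linear term independent of $x$, the energy is $\frac12\|Az-y\|^2$, where $y=(2x,0,\dots,0)$ and

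$$Az=\Big(W_0^Tz_1,\ z_1,\ \big(z_{k+1}-W_kz_k,\ W_k^Tz_{k+1}-z_k\big)_{k=1}^{L-1}\Big).$$

**Lemma 2.** *For every $v=(v_1,\dots,v_L)$ and every layer $k$ we have $\|v_k\|\le\sqrt k\,\|Av\|$.*

*Proof.* Let $e_k$ be the norm of the pair $(v_{k+1}-W_kv_k,\ W_k^Tv_{k+1}-v_k)$. Then

$$\|v_{k+1}\|^2-\|v_k\|^2=\langle v_{k+1},v_{k+1}-W_kv_k\rangle+\langle v_k,W_k^Tv_{k+1}-v_k\rangle\le\big(\|v_{k+1}\|+\|v_k\|\big)e_k.$$

Hence $\|v_k\|\le\|v_1\|+e_1+\dots+e_{k-1}$, and Cauchy–Schwarz yields the claim. ∎

**Theorem 1.** *For all weights, biases and penalties $G_i$, the map $x\mapsto z_L^{(T)}(x)$ is Lipschitz with constant $2\sqrt L$ if $T=1$, and with constant $2\sqrt{LT\,\Phi(n,T)}$ if $T\ge2$.*

*Proof.* By Lemma 2 the matrix $A$ is injective, so its columns are non-zero. We absorb the linear term into the $G_i$ and apply Lemma 1. The proof of Lemma 2 does not use the first block $W_0^Tv_1$ of $Av$, and all other blocks of $Av$ agree with those of $-r$. Hence $\|v_L\|\le\sqrt L\,\|r\|$. Since $\|r_0\|=2\|u\|$, the result follows. ∎

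## 4 Worst-Case LRRNs

In this section we show that a single ReLU layer nearly attains Theorem 1. We first exhibit a pattern of free and clamped steps that amplifies perturbations. We then add twelve units that force coordinate descent to follow this pattern.

### 4.1 Amplification by alternating steps

Let $g=2p-1\ge3$ be odd, let $\nu\in(0,1]$, and let $\epsilon\in(0,1/4]$ satisfy

$$g\epsilon\equiv-\pi\pmod{4\pi}.\tag{7}$$

We use $g$ units, called *gates*. In the *alternating pattern* the even-numbered gate steps are free and the odd-numbered ones are clamped. Equivalently, gate $i$ is free in pass $t$ exactly when $t+i$ is odd.

The $j$-th free step visits gate $i\equiv2j\pmod g$, so $j=1,\dots,g$ reaches each gate once. Put $\phi_j=(\sin j\epsilon,\cos j\epsilon)$. Let $V\in\mathbb R^{g\times2}$ have the row $\sqrt{2/\nu}\,\phi_j$ at the gate visited by the $j$-th free step, for $1\le j\le g$. Eq. 7 gives $\phi_{j+g}=-\phi_j$, so this row is $\pm\sqrt{2/\nu}\,\phi_j$ for every $j\ge1$.

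The gates will have the Hessian $Q=2I+VV^T$, and we perturb the input in the direction $u=(1,0)$. Starting from $v=0$, a free step solves $(Qv-2Vu)_i=0$ for $v_i$, and a clamped step sets $v_i=0$. Informally, the free steps make the residual rotate in the plane. Eq. 7 arranges that each returned piece points along the current residual.

Write the value assigned at the $j$-th free step as $\pm\sqrt{2\nu}\,h_j$, with the sign of the corresponding row, and let $h_j=0$ for $j\le0$. At that step, the only other gates that can be non-zero are those of the preceding $p-1$ free steps. Therefore

$$(1+\nu)h_j+\sum_{l=1}^{p-1}\cos(l\epsilon)\,h_{j-l}=\sin(j\epsilon),\qquad j\ge1.\tag{8}$$

**Lemma 3.** *Let $\kappa=(1+2\nu)(1-\cos\epsilon)$. For all integers $R\ge a\ge1$,*

$$h_{pa+1+R}\ \ge\ \Big(\frac{\sin\epsilon}{1+\nu}\Big)^{a+1}\binom Ra\,(1-\kappa-2\kappa^2)^R.$$

*Proof.* We work with formal power series. Put $H(s)=\sum_jh_js^j$ and $D(s)=1-2s\cos\epsilon+s^2$. Eq. 7 implies $\cos(p\epsilon)=\sin(\epsilon/2)=-\cos((p-1)\epsilon)$. Summing geometric series, we obtain

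$$\begin{aligned}
D(s)\sum_{j\ge1}\sin(j\epsilon)s^j&=s\sin\epsilon,\\
D(s)\sum_{l=0}^{p-1}\cos(l\epsilon)s^l&=1-s\cos\epsilon-s^p\cos(p\epsilon)+s^{p+1}\cos((p-1)\epsilon)\\
&=1-s\cos\epsilon-\sin(\epsilon/2)\,s^p(1+s).
\end{aligned}$$

Let $P(s)=\nu D(s)+1-s\cos\epsilon$. Then Eq. 8 becomes

$$H(s)=\frac{s\sin\epsilon}{P(s)-\sin(\epsilon/2)s^p(1+s)}=\sin\epsilon\sum_{a\ge0}\frac{\sin^a(\epsilon/2)\,s^{pa+1}(1+s)^a}{P(s)^{a+1}}.\tag{9}$$

Factor $P(s)=(1+\nu)(1-\alpha s)(1-\alpha's)$, where $\alpha,\alpha'$ are the roots of $(1+\nu)X^2-(1+2\nu)X\cos\epsilon+\nu$. At $X=1-d$ this polynomial equals $(1+\nu)d^2-(1+\kappa)d+\kappa$, which is positive at $d=0$. Since $\kappa\le3\epsilon^2/2<1/10$, its value at $d=\kappa+2\kappa^2$ is at most $\kappa^2\big(2(1+2\kappa)^2-3\big)<0$. Thus one root $\alpha$ lies in $(1-\kappa-2\kappa^2,1)$, and $\alpha'=\nu/((1+\nu)\alpha)>0$.

It follows that every summand in Eq. 9 has non-negative coefficients. We keep only the $a$-th summand and drop its factor $(1-\alpha's)^{-a-1}$. The coefficient of $s^R$ in $(1+s)^a(1-\alpha s)^{-a-1}$ is

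$$\sum_{l=0}^a\binom al\binom{R-l+a}{a}\alpha^{R-l}\ \ge\ 2^a\binom Ra\alpha^R.$$

Finally, $2\sin(\epsilon/2)\ge\sin\epsilon$. ∎

### 4.2 Realizing the alternating pattern

In an actual network the pattern is determined by the iterates. We impose it with a weakly coupled *clock*, whose transient oscillates with period two.

**Lemma 4.** *Fix $T$, and let $v$ be the vector produced by $T$ passes of the alternating pattern. There are one-layer ReLU LRRNs with $g+12$ units, started at zero, for which $z^{(T)}$ is affine near $x=0$ and the gate part of $\partial z^{(T)}/\partial x_1$ at $x=0$ is arbitrarily close to $v$. Their weight matrices have full row rank, and all rows have squared norm at most an absolute constant times $1/\nu$.*

*Proof.* For $\sigma\in\{\pm\frac13,\pm\frac14\}$ let $\Delta=\operatorname{diag}(\sigma,\sigma^2,\sigma^3)$ and

$$S_\sigma=\Delta\big((1+\sigma+\sigma^2)I-\sigma^2\mathbf 1\mathbf 1^T\big)\Delta .$$

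The middle matrix has the eigenvalues $1+\sigma+\sigma^2$ and $(1-\sigma)(1+2\sigma)$, so $S_\sigma$ is positive definite. For $\mu=\sigma^3$ and $i=1,2,3$ we have

$$\mu\sum_{l\le i}(S_\sigma)_{il}+\sum_{l>i}(S_\sigma)_{il}=\sigma^i\big((1+\sigma)\sigma^{i+3}-\sigma^2(\sigma^{i+1}+\sigma^{i+2})\big)=0.$$

Hence coordinate descent on $\frac12(y-\mathbf 1)^TS_\sigma(y-\mathbf 1)$, started at zero, produces $y^{(t)}=(1-\mu^t)\mathbf 1$. This is positive for $t\ge1$. Let $S\in\mathbb R^{12\times12}$ be block diagonal with these four blocks, multiplied by an absolute constant so that $S\succeq2I$. From now on $y^{(t)}\in\mathbb R^{12}$ is the corresponding trajectory. The entries of $\mathbf 1-y^{(t)}$ include all four sequences $(\pm1/27)^t$ and $(\pm1/64)^t$.

Next we prescribe the pre-activations and activations of the gates:

$$\zeta_i^{(t)}=-2(-1)^{t+i}(27^{-t}-64^{-t}),\qquad\bar z_i^{(t)}=\max(\zeta_i^{(t)},0)=\big(1-(-1)^{t+i}\big)(27^{-t}-64^{-t}).$$

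Note that $\bar z^{(0)}=0$. The external input that gate $i$ needs in pass $t\ge1$ is

$$f_i^{(t)}=Q_{ii}\zeta_i^{(t)}+\sum_{l<i}Q_{il}\bar z_l^{(t)}+\sum_{l>i}Q_{il}\bar z_l^{(t-1)}.$$

As a function of $t$, this is a linear combination of the four sequences above. Thus $f^{(t)}=F(\mathbf 1-y^{(t)})$ for a fixed matrix $F\in\mathbb R^{g\times12}$.

We place the clock units before the gates. For small $\eta>0$ let $B=(S-I-\eta^2F^TF)^{1/2}\succ0$ and

$$W=\begin{pmatrix}0&\eta F^T&B\\ V&I&0\end{pmatrix},\qquad b=\begin{pmatrix}S\mathbf 1/\eta\\ F\mathbf 1\end{pmatrix},\qquad c=0,\qquad\text{so that}\quad I+WW^T=\begin{pmatrix}S&\eta F^T\\ \eta F&Q\end{pmatrix}.$$

The matrix $W$ has full row rank, and its squared row norms are $S_{ii}-1$ and $1+2/\nu$.

Write the activations as $(y/\eta,z)$, and consider inputs $(x_1,0,\dots,0)$. By Eq. 4, a step solves one component of

$$S(y-\mathbf 1)+\eta^2F^Tz=0,\qquad Qz-F(\mathbf 1-y)-2x_1Vu=0$$

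for its own variable and then takes the positive part. These updates are defined at $\eta=0$ as well, and they are continuous in $(\eta,x_1)$.

At $(\eta,x_1)=(0,0)$, induction over the steps shows that the pre-activations are $y_i^{(t)}>0$ and $\zeta_i^{(t)}\ne0$. There are only finitely many of them, so their signs persist nearby. There the iterates are affine in $x_1$, with coefficients that are polynomials in $\eta^2$. At $\eta=0$ the clock is independent of $x_1$, and the derivative of the gates is exactly $v$. It therefore tends to $v$ as $\eta\to0$. For each fixed small $\eta>0$ the signs also persist under small changes of all input coordinates, so $z^{(T)}$ is affine near $x=0$. ∎

### 4.3 The lower bound

**Theorem 2.** *There are absolute constants $c,C,n_0>0$ with the following property. For all $n\ge n_0$, $T\ge2$ and $\nu\in(0,1]$ there is a one-layer ReLU LRRN with $n$ units and squared row norms at most $C/\nu$ such that $z^{(T)}$, started at zero, is affine near $x=0$ with a Jacobian $J$ satisfying*

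$$\|J\|_2^2\ \ge\ \frac{c\,\nu}{T^2}\,\exp\Big(-4\nu T-CT\sqrt{\ln n/n}\Big)\,\Phi(n,T).$$

*Proof.* Throughout, $n$ is large, $\delta=\sqrt{\ln n/n}$, and implied constants are absolute. Let $a$ attain the maximum in Eq. 1. We first show that

$$a\le8(T-a)\ln n.\tag{10}$$

Otherwise $T>8\ln n$ and $\Phi(n,T)\le(e+en/(16\ln n))^T$. The competitor $a'=T-\lceil T/\ln n\rceil$ then satisfies $a'\ge T-9T/(8\ln n)$. Its term in Eq. 1 is at least

$$\Big(\frac{en}{2\ln n}\Big)^{a'}\ge\Big(e^{-9/8}\,\frac{en}{2\ln n}\Big)^T\ge\Big(\frac{en}{7\ln n}\Big)^T,$$

where we used $1\le en/(2\ln n)\le n$. For large $n$ this is a contradiction.

Put $N=n(T-a)/2$ and $\theta=a/N$. Eq. 10 gives $\theta\le16\delta^2$, and so

$$\Phi(n,T)=(e/\theta)^a(1+\theta)^a\le(e/\theta)^ae^{O(T\delta)}.\tag{11}$$

Let $g$ be the odd member of $\{n-13,n-12\}$. Choose $\epsilon\in[\sqrt\theta,\sqrt\theta+4\pi/g)$ satisfying Eq. 7. Then $\epsilon=O(\delta)$, and $N\le nT/2$ implies $N\epsilon^2\le a+O(T\delta)$.

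Let $m=\lceil n/(4T)\rceil\le p-1$. The last $m$ free steps all lie in pass $T$, so the values they assign are entries of the final vector $v$. Their indices satisfy $\lfloor gT/2\rfloor-m<j\le\lfloor gT/2\rfloor$. For each such $j$ write $j=pa+1+R$. Then $R\le N$, and since $m-1\le N/(2T)$,

$$R-a\ \ge\ \frac{g(T-a)}2-3a-(m-1)\ \ge\ N\Big(1-\frac{13}n-3\theta-\frac1{2T}\Big)\ \ge\ \frac N2 .$$

We now estimate the three factors in Lemma 3. Using $\binom Ra\ge(R-a)^a/a!$, $a!\le e\sqrt a\,(a/e)^a$ and $\kappa\le(1+2\nu)\epsilon^2/2$, we get

$$\begin{aligned}
\Big(\frac{\sin\epsilon}{1+\nu}\Big)^{2(a+1)}&\ge\theta^{a+1}e^{-2\nu T-O(T\delta)},\\
\binom Ra^2&\ge\frac1a\,(e/\theta)^{2a}\,e^{-O(1+T\delta)},\\
(1-\kappa-2\kappa^2)^{2R}&\ge e^{-(1+2\nu)N\epsilon^2-O(N\epsilon^4)}\ge e^{-a-2\nu T-O(T\delta)}.
\end{aligned}$$

Multiplying these bounds and using Eq. 11 yields

$$h_j^2\ge N^{-1}\,\Phi(n,T)\,e^{-4\nu T-O(1+T\delta)}.$$

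Since $m/N\ge1/(2T^2)$, summing over the $m$ indices gives

$$\|v\|^2\ge2\nu\sum_jh_j^2\ge\nu\,T^{-2}\,\Phi(n,T)\,e^{-4\nu T-O(1+T\delta)}.$$

Lemma 4 provides a network with $\|J\|_2\ge\|v\|/2$. If $g=n-13$, we add one uncoupled unit with its own input coordinate, weight 1 and bias 1. ∎

Theorem 2 with $\nu=1/T$ and Theorem 1 with $L=1$ together prove Eq. 2.

**Corollary 1.**

1. *For each fixed $T\ge2$, $\Lambda(n,T)=\Theta(n^{(T-1)/2})$ as $n\to\infty$. This order is attained with row norms bounded by an absolute constant.*
2. *If $n\to\infty$ and $T/\ln n\to\infty$, then $\Lambda(n,T)^{1/T}=(1+o(1))\sqrt{n/(2\ln n)}$.*

*Proof.* For fixed $T$ we have $\Phi(n,T)=\Theta(n^{T-1})$, and the first claim follows with $\nu=1$.

For the second claim let $K=\ln(n/(2\ln n))$, so that $K\sim\ln n$. By Eq. 2 it suffices to show that $T^{-1}\ln\Phi(n,T)=K+o(1)$. Write $(T-a)/a=\chi/K$. Uniformly over those $a$ that satisfy Eq. 10,

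$$\frac aT\ln\Big(e+\frac{en(T-a)}{2a}\Big)=\frac{K+1+\ln\chi+o(1)}{1+\chi/K}.$$

Because $1+\ln\chi\le\chi$, this is at most $K+o(1)$. Since $T/K\to\infty$, we can choose $a$ with $\chi\to1$, which gives $K+o(1)$. ∎

**Remark 2.** Starting from the feed-forward activations $\max(Wx+b,0)$ does not avoid the lower bound. By Eq. 4 the steps depend on the biases only through $b+Wc$. As $W$ has full row rank, we may set $b=-\mathbf 1$ and compensate with $c$. The feed-forward activations then vanish near $x=0$.

## 5 Certification with LRRNs

### 5.1 A fixed number of passes

The classifiers of [1] end in a linear readout with spectral norm $\rho$. Following [14], an input with margin $m_x$ is assigned the radius $m_x/(\sqrt2\rho)$. This radius need not be valid when the readout is applied to $z^{(T)}$.

**Corollary 2.** *Take a network from Theorem 2. After rescaling its biases, there is a two-class affine readout of $z^{(T)}$ for which two inputs at distance $2/\|J\|_2$ receive different labels, although both are assigned radius 1.*

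*Proof.* Choose unit vectors $\hat u,\hat v$ with $J\hat u=\|J\|_2\hat v$. Multiplying the biases by $t>0$ replaces $z^{(T)}(x)$ with $t\,z^{(T)}(x/t)$. For large $t$ the map is therefore affine, with the same Jacobian, on a ball containing $0$ and $x'=2\hat u/\|J\|_2$. Use the two logits

$$\pm\big(1-\langle\hat v,z-z^{(T)}(0)\rangle\big)/\sqrt2 .$$

Then $\rho=1$, both inputs have margin $\sqrt2$, and their labels differ. ∎

### 5.2 Restoring the guarantee

The loss comes from updating the units of a layer separately. Applying the monotonicity argument of [1, Lemma 1] to both neighbours of a layer shows that joint updates cause no loss.

**Lemma 5.** *Start from a fixed point and perform any fixed finite sequence of exact minimizations over entire layers. Then every layer is a 1-Lipschitz function of $x$.*

*Proof.* Compare two runs, with layer differences $v_k$ and $v_0=u$. After an update of layer $k$, monotonicity of the subdifferential gives $\langle v_k,\Delta\nabla_{z_k}E\rangle\le0$, where $\Delta$ denotes the difference between the runs. The terms joining layers $k-1$ and $k$ contribute

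$$\|v_k\|^2+\|W_{k-1}^Tv_k-v_{k-1}\|^2-\|v_{k-1}\|^2$$

to this inner product. By symmetry, those joining layers $k$ and $k+1$ contribute at least $\|v_k\|^2-\|v_{k+1}\|^2$ if $k<L$. Hence $\|v_k\|$ is at most the largest norm of a neighbouring difference. Induction gives $\|v_k\|\le\|u\|$. ∎

Layer updates generally have no closed form. One can instead keep scalar updates and use a stopping rule. Let $q=(q_1,\dots,q_L)$ be a subgradient of the penalized energy at $z$, and let $z^*$ be the minimizer. Monotonicity gives $\|A(z-z^*)\|^2\le\langle q,z-z^*\rangle$, and two applications of Lemma 2 yield

$$\|z_L-z_L^*\|\le\sqrt L\sum_{k=1}^L\sqrt k\,\|q_k\|.$$

Suppose that inference is continued, at every input, until the right-hand side is at most $\varepsilon$. Since $z_L^*$ is 1-Lipschitz [1, Theorem 1], the computed features at $x$ and $x'$ differ by at most $\|x-x'\|+2\varepsilon$. The label is then unchanged by every perturbation of norm less than $m_x/(\sqrt2\rho)-2\varepsilon$.

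## 6 Conclusion

The weight-independent Lipschitz guarantee of LRRNs extends to truncated cyclic coordinate descent only with a constant that grows with the width and the number of passes. For one sufficiently wide ReLU layer, Eq. 2 determines this constant up to a polynomial in $T$ and a factor per pass that tends to one as $n\to\infty$. Exact layer updates preserve the certificate, and a residual-based stopping rule restores it up to an additive term. We do not know whether the factor $\sqrt L$ in Theorem 1 is necessary, nor how the worst case changes under bounded biases or a random update order.

## References

[1] R. K. Høier and C. Zach. Lifted regression/reconstruction networks. arXiv:2005.03452, 2020.

[2] M. Á. Carreira-Perpiñán and W. Wang. Distributed optimization of deeply nested systems. *AISTATS*, 2014.

[3] Z. Zhang and M. Brand. Convergent block coordinate descent for training Tikhonov regularized deep neural networks. *NeurIPS*, 2017.

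[4] C. Zach and V. Estellers. Contrastive learning for lifted networks. *BMVC*, 2019.

[5] E. Winston and J. Z. Kolter. Monotone operator equilibrium networks. arXiv:2006.08591, 2020.

[6] M. Revay, R. Wang and I. R. Manchester. Lipschitz bounded equilibrium networks. arXiv:2010.01732, 2020.

[7] E. Chouzenoux, C. Della Valle and J.-C. Pesquet. Stability bounds for the unfolded forward-backward algorithm. arXiv:2412.17888, 2024.

[8] D. Scieur, Q. Bertrand, G. Gidel and F. Pedregosa. The curse of unrolling: Rate of differentiating through optimization. *NeurIPS*, 2022.

[9] Q. Bertrand, Q. Klopfenstein, M. Massias, M. Blondel, S. Vaiter, A. Gramfort and J. Salmon. Implicit differentiation for fast hyperparameter selection in non-smooth convex learning. *JMLR* 23, 2022.

[10] J. Bolte, E. Pauwels and S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. arXiv:2206.00457, 2022.

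[11] R. J. Tibshirani. Dykstra's algorithm, ADMM, and coordinate descent: Connections, insights, and extensions. *NeurIPS*, 2017.

[12] E. Kopecká and A. Paszkiewicz. Strange products of projections. *Israel Journal of Mathematics* 219, 2017.

[13] P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numerische Mathematik* 135, 2017.

[14] Y. Tsuzuku, I. Sato and M. Sugiyama. Lipschitz-margin training: Scalable certification of perturbation invariance for deep neural networks. *NeurIPS*, 2018.
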